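\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,dsfont,enumerate,cite}
\usepackage{algorithm,algpseudocode}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\lab}{\mathrm{lab}}

\begin{document}
\begin{frontmatter}

\title{Provably Small Proxy Sets for Stochastic Reach-Avoid Problems with an Optimal Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Markov decision processes, safety, proxy sets, approximation algorithms, hardness of approximation.
\end{keyword}

\begin{abstract}
A proxy set is a set of states that a Markov decision process must visit before it can become unsafe. Some safe learning algorithms take such a set as prior knowledge, with a safe action at each of its states. We ask how to find a small one if every policy is allowed to bypass it with probability at most $p$. For $p=0$ this is the minimum vertex cut problem. For horizon $T$ and $0<2p\le p'\le 1/2$, we give a polynomial-time algorithm whose output is bypassed with probability at most $p'$. Its size is within a factor
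\[
\mathcal{O}\Big(1+T\,\frac{\ln\ln(1/p)+\ln(1/p')}{\ln(1/p)}\Big)
\]
of the optimum for $p$. Under the Unique Games Conjecture, we prove that this factor is optimal up to an absolute constant, for all $T$, $p$ and $p'$ in this range. In particular, a factor independent of the horizon is then attainable exactly when $p\le (p'/T)^{\Omega(T)}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A reinforcement learning (RL) agent can be safe from its first episode only if it is told something about the system beforehand. In the stochastic reach-avoid setting, a policy is called $p$-safe if it enters the unsafe set before the goal set with probability at most $p$. Mazumdar, Wisniewski and Bujorianu \cite{MWB26} supply the prior knowledge as a \emph{proxy set}, which the process always visits before the unsafe set, together with one safe action for each proxy state. Their baseline policy is cautious on the proxy set and explores freely elsewhere. In their experiment, a smaller proxy set gives lower regret.

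The proxy set is an input in \cite{MWB26}, and it has to give warning with probability one, although the safety specification tolerates a probability $p$ of failure. This suggests a design question. \emph{If the proxy set may itself be bypassed with probability $p$, how small a proxy set can be found efficiently?} Equivalently, at how few states must a safe action be enforced so that every behaviour elsewhere is $p$-safe?

\textbf{\textit{Related literature:}} Several neighbouring problems have been studied.

\textit{Proxy Sets, Shields and Permissive Controllers:} Proxy sets originate in \cite{MWB23}. Shields \cite{Heck26} and permissive controllers \cite{Drager15} also restrict actions so that the remaining behaviours are safe with a prescribed probability. In \cite{Drager15}, optimal permissive synthesis is shown to be NP-hard and is treated by mixed-integer programming. NP-hardness of a related smallest-cause problem is proved in \cite{Cause26}. We know of no earlier approximation guarantee for our problem on general Markov decision processes (MDPs).

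\textit{Results for a Fixed Policy:} For a Markov chain, the probability of meeting a set of states is submodular in the set, so greedy selection applies \cite{GHP09}. A bicriteria algorithm for finding a small set that contains most trajectories of a given policy appears in \cite{CMM22}. In our problem the policy is chosen after the set, and submodularity fails.

\textit{Cuts and Interdiction in Graphs:} Svensson \cite{Sve13} proves, under the Unique Games Conjecture (UGC), that destroying all $k$-vertex paths of an acyclic digraph is hard to approximate within any factor below $k$. Lee \cite{Lee17} proves UGC-hardness of every constant factor for length-bounded cut and shortest path interdiction, even for bicriteria algorithms. These are the closest results to ours. Both types of problem can be written as proxy set problems, and factors growing with the horizon already occur there. They do not determine the joint dependence on the horizon and the two probabilities. They also give no algorithm for processes that branch at random.

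\textbf{\textit{Our contributions:}} We call $C$ a \emph{$p$-proxy set} if no policy reaches the unsafe set without first visiting $C$ with probability more than $p$. Our algorithms output a $p'$-proxy set, which we compare with the best $p$-proxy set. Let $T$ bound the stopping time, and put
\begin{equation}\label{alpha}
L:=\ln\frac1p,\qquad \lambda:=\ln\frac{L}{p'},\qquad \alpha:=1+\frac{T\lambda}{L}.
\end{equation}
The results are as follows.
\begin{enumerate}[i)]
\item A primal-dual algorithm attains the factor $T/(1-p/p')$ for all $p<p'$.
\item Our main algorithm attains the factor $\mathcal{O}(\alpha)$ for $0<2p\le p'\le1/2$. It rounds a convex relaxation using a band of values that moves with time.
\item Under the UGC, no polynomial-time algorithm improves on $\alpha$ by more than an absolute constant, for any $T,p,p'$ in this range, unless P${}={}$NP.
\item An explicit example shows, with no complexity assumption, that the relaxation itself has a gap $\Omega(\alpha)$. The example also explains the term $\ln\ln(1/p)$, which comes from a policy's ability to retry after an unlucky transition.
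\end{enumerate}

Section~\ref{sec:back} formulates the problem. Sections~\ref{sec:pd} and~\ref{sec:mb} present the two algorithms, and Section~\ref{sec:mb} also states the lower bound. Section~\ref{sec:ex} contains the example, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Background and Problem Formulation}\label{sec:back}

We use the model of \cite{MWB26}. An MDP has finite state and action sets $\mathcal{X}$ and $\mathcal{A}$, and rational transition probabilities $P(x,a,y)$, which are given. The states are partitioned into a goal set $E$, an unsafe set $U$ and a living set $H$. The process starts at $x_0\in H$. Policies may be randomized and may depend on the history. We write $\tau_A$ for the first hitting time of a set $A$, and $\tau:=\tau_{E\cup U}$. A policy $\pi$ is $p$-safe if $\mathds{P}_\pi[\tau_U<\tau_E]\le p$. Nothing after time $\tau$ matters here, so $U$ may or may not be terminal.

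\begin{defn}[$p$-proxy set]
For $C\subseteq H\setminus\{x_0\}$, the \emph{bypass probability} is
\[
S(C):=\max_\pi\ \mathds{P}_\pi[\tau_U<\tau_{C\cup E}].
\]
The set $C$ is a \emph{$p$-proxy set} if $S(C)\le p$.
\end{defn}

For $p=0$ this is the separation property required in \cite{MWB26}, taken from the initial state $x_0$. A smallest $0$-proxy set is a minimum vertex cut of the transition graph. A positive $p$ can reduce the size by an arbitrary factor. Suppose $x_0$ leads to a hub with probability $1-p$, and otherwise to a uniformly random one of $n$ states adjacent to $U$. Suppose the hub leads to the same $n$ states. A $0$-proxy set needs all $n$ of them, whereas the hub alone is a $p$-proxy set.

\textbf{\textit{The design problem:}} Each $x\in H$ has a weight $w(x)$, which is a positive rational or $\infty$, and $w(x_0)=\infty$. Infinite weights mark states that may not be selected. For example, they can confine $C$ to the neighbours of $U$, as in \cite{MWB26}. With $w(C):=\sum_{x\in C}w(x)$, let
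\[
\OPT(p):=\min\{w(C): S(C)\le p\}.
\]
Given $p<p'$, we seek a $p'$-proxy set whose weight is a small multiple of $\OPT(p)$.

Some slack between $p$ and $p'$ is natural. Let $x_0$ lead to a random edge of a hypergraph, let the policy choose a vertex of that edge, and let each vertex lead to $U$. If only vertices may be selected, the case $p'=p$ is Minimum $k$-Union, for which the algorithm of \cite{CDM17} loses a polynomial factor.

We make two standing assumptions. The first is the bound on the stopping time used in \cite{MWB26}.

\begin{assum}\label{as:T}
Under every policy, $\tau\le T$ almost surely.
\end{assum}
\begin{assum}
$\OPT(p)<\infty$.
\end{assum}

We discard the living states that cannot be reached before time $\tau$. By Assumption~\ref{as:T}, the transition graph on $H$ is then acyclic. The \emph{depth} $d(x)\in\{0,\dots,T-1\}$ is the length of a longest path from $x_0$ to $x$ within $H$. It increases by at least one along every transition within $H$.

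Dynamic programming gives $S(C)=V_C(x_0)$. Here $V_C=1$ on $U$, $V_C=0$ on $C\cup E$, and elsewhere
\begin{equation}\label{bellman}
V_C(x)=\max_a\sum_y P(x,a,y)V_C(y).
\end{equation}

\begin{rem}[Enforcing safe actions]
Suppose an action $a^s(x)$ is designated at each state. We want a light set $C$ such that every policy that plays $a^s$ on $C$ is $p$-safe. Add a new state $x^\circ$ for each $x\in H$. At $x$, the policy either plays $a^s(x)$ or moves to $x^\circ$, where all original actions of $x$ are available. Give $x^\circ$ the weight $w(x)$ and give $x$ infinite weight. By \eqref{bellman}, selecting $x^\circ$ has the same effect as enforcing $a^s(x)$. So this is a proxy set problem with horizon $2T$. Conversely, the two problems coincide when each $a^s(x)$ leads directly to $E$. Our upper and lower bounds therefore hold for both, up to constants.
\end{rem}

\section{Primal-Dual Proxy Set (PD-PS) Algorithm}\label{sec:pd}

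The first algorithm adapts the covering method of Bar-Yehuda and Even \cite{BE81}. In each round it finds a riskiest policy. It then charges the states in proportion to that policy's occupation measure, \emph{conditioned on bypassing the current set}. The conditioning makes the guarantee depend only on the ratio $p/p'$.

\begin{algorithm}
\caption{: PD-PS Algorithm}
\begin{algorithmic}[1]
\State \textbf{Input:} MDP, weights $w$, level $p'$
\State \textbf{Initialize:} $C\gets\emptyset$, $\bar w\gets w$
\While{$S(C)>p'$}
\State Find a policy $\pi$ attaining $S(C)$, using \eqref{bellman}
\State $\gamma(x)\gets\mathds{P}_\pi[\tau_{\{x\}}<\tau\mid\tau_U<\tau_{C\cup E}]$ for $x\in H$
\State $\Delta\gets\min\{\bar w(x)/\gamma(x):\gamma(x)>0\}$
\State $\bar w\gets\bar w-\Delta\gamma$, \ $C\gets\{x:\bar w(x)=0\}$
\EndWhile
\State \textbf{Output:} $C$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Guarantee of PD-PS]\label{th:pd}
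Let $0\le p<p'<1$. The PD-PS algorithm stops after at most $|H|$ rounds. It returns a $p'$-proxy set $C$ with
\[
w(C)\le\frac{T}{1-p/p'}\,\OPT(p).
\]
\end{thm}

\begin{pf}
Let $C^*$ attain $\OPT(p)$, and consider one round. The conditioning event has probability more than $p'$. The part of it on which $C^*$ is also bypassed has probability at most $p$. Together with Assumption~\ref{as:T}, this gives
\[
\sum_{x\in C^*}\gamma(x)\ge1-\frac p{p'},\qquad\sum_{x\in H}\gamma(x)\le T.
\]
In particular $\Delta$ is finite. Since $\gamma$ vanishes on $C$, the round adds a new state to $C$.

Index the rounds by $n$. The total charge $\sum_n\Delta_n\gamma_n(x)$ is at most $w(x)$, with equality on the final set $C$. Hence $w(C)\le T\sum_n\Delta_n$ and $w(C^*)\ge(1-p/p')\sum_n\Delta_n$. \qed
\end{pf}

Each round takes one backward and one forward pass over the MDP. The numbers $\Delta_n$ solve a triangular linear system, so their bit length is polynomial.

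\section{Moving-Band Proxy Set (MB-PS) Algorithm}\label{sec:mb}

From now on, $0<2p\le p'\le1/2$. Then $L\ge\ln4$ and $1\le\lambda\le2L$.

\subsection*{Improving on the horizon factor:}

The bound of Theorem~\ref{th:pd} never falls below $T$, although the case $p=0$ can be solved exactly. To benefit from a small $p$, we use a relaxation in which selecting a fraction $z(x)\in[0,1]$ of a state lets the process through it with probability $p^{z(x)}$. Define
\[
F(z):=\max_\pi\ \mathds{E}_\pi\Big[\mathds{1}(\tau_U<\tau_E)\,p^{\sum_{t<\tau}z(X_t)}\Big].
\]
Then $F(z)=V_z(x_0)$, where $V_z=1$ on $U$, $V_z=0$ on $E$, and
\begin{equation}\label{soft}
V_z(x)=p^{z(x)}\max_a\sum_yP(x,a,y)V_z(y),\quad x\in H.
\end{equation}
For a budget $B$, let $Z_B$ be the set of $z\in[0,1]^H$ that vanish where $w=\infty$ and satisfy $\sum_xw(x)z(x)\le B$.

The function $F$ is a maximum of convex functions, and it is $L$-Lipschitz in the $\ell_1$ norm. The ellipsoid method \cite{GLS88} therefore minimizes it over $Z_B$, to additive accuracy $p$, in polynomial time. If $z$ is the indicator of a $p$-proxy set, then $F(z)\le2p$. Indeed, the trajectories that bypass the set contribute at most $p$, and so do the others. Thus, whenever $B\ge\OPT(p)$, we find $z\in Z_B$ with $F(z)\le3p$.

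The classical rounding for minimum cut selects the states at which a potential crosses a random threshold. That fails here, because a random transition can jump over the threshold. We replace the threshold by a band, and let the band move with the depth. Put $\theta:=L/(4T)$. For $s\in[L/4,L/2]$, define
\[
\phi_s(x):=V_z(x)\,e^{s-\theta d(x)},\qquad \rho(x):=e^{Lz(x)-\theta},
\]
\begin{equation}\label{band}
C_s:=\Big\{x\in H:\ \phi_s(x)<1,\ \phi_s(x)\big(\rho(x)-1\big)>\frac{p'}{2T}\Big\}.
\end{equation}
Because the band moves, no state with $z(x)\le1/(4T)$ has to be selected. Its width makes a jump across it unlikely, even after many attempts. Each state belongs to $C_s$ for an interval of values of $s$, so only $\mathcal{O}(|H|)$ different sets occur.

\begin{algorithm}
\caption{: MB-PS Algorithm}
\begin{algorithmic}[1]
\State \textbf{Input:} MDP, weights $w$, horizon $T$, levels $p,p'$
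\State If $S(\emptyset)\le p'$, return $\emptyset$
\State If $p'<6\sqrt p$, return the output of PD-PS
\State Starting from $B=\min_xw(x)$, double $B$ until the minimization returns $z\in Z_B$ with $F(z)\le3p$
\State Compute $V_z$ from \eqref{soft}
\State \textbf{Output:} a lightest set $C_s$ with $s\in[L/4,L/2]$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Guarantee of MB-PS]\label{th:mb}
Let $0<2p\le p'\le1/2$, and let $\alpha$ be as in \eqref{alpha}. The MB-PS algorithm runs in polynomial time and returns a $p'$-proxy set of weight at most $32\,\alpha\,\OPT(p)$.
\end{thm}

We state the rounding step in real arithmetic. Replacing $p^{z(x)}$ and $e^\theta$ by slightly smaller rationals, and taking $e^s$ rational, changes only the constant.

The next theorem shows that the factor $\alpha$ cannot be improved.

\begin{thm}[MB-PS is optimal]\label{th:hard}
Assume the UGC, and let $c=10^{-6}$. Fix an integer $T$ and rationals $0<2p\le p'\le1/2$ with $c\alpha\ge1$. Given an integer $B$ and an MDP that satisfies Assumption~\ref{as:T}, with unit weights on $H\setminus\{x_0\}$, it is NP-hard to distinguish between
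\[
\OPT(p)\le B\qquad\text{and}\qquad\OPT(p')>c\,\alpha B.
\]
\end{thm}

\begin{rem}
If $c\alpha<1$, Theorem~\ref{th:mb} already gives an absolute constant. So, under the UGC and P${}\ne{}$NP, the best factor is $\Theta(\alpha)$ throughout the range. Three cases are worth recording.
\begin{itemize}
\item For $2p\le p'\le\sqrt p$, the factor is $\Theta(T)$. Relaxing the risk from $2p$ to $\sqrt p$ gains only a constant.
\item For $p'=1/2$, it is $\Theta\big(1+T\ln\ln(1/p)/\ln(1/p)\big)$.
\item It is bounded exactly when $L=\Omega(T\ln(T/p'))$, that is, when $p\le(p'/T)^{\Omega(T)}$.
\end{itemize}
\end{rem}

\section{Illustrative example}\label{sec:ex}

We describe an MDP, the \emph{ladder}, on which the analysis of the rounding is tight. It is also the first ingredient of Theorem~\ref{th:hard}. Suppose $\alpha\ge100$. Since $\alpha\le1+2T$, the integer $k:=\lfloor T/8\rfloor$ is at least $6$. Put
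\[
\delta:=\frac Lk,\quad b:=\Big\lceil\frac{\ln2}\delta\Big\rceil,\quad m:=\Big\lfloor\frac kb\Big\rfloor,\quad\Gamma:=\frac{\ln(m/p')}{12\,\delta}.
\]
Since $L\ge\ln4$, we have $b\le k$ and $m\ge1$. Fix a rational $q\in[e^{-3\delta},e^{-2\delta}]$.

The ladder has \emph{cells} $(\ell,i)$, with a line $1\le\ell\le m$ and a position $-(\ell-1)b\le i<2k$. Each cell has its own \emph{gate}, which is a separate state. There are at most $3km$ cells. The process starts at $(1,0)$. Position $2k$ is identified with $U$, and line $m+1$ with $E$. At the cell $(\ell,i)$ there are three actions:
\begin{itemize}
\item \emph{Pass:} move to the gate, and from there to $(\ell,i+1)$.
\item \emph{Gamble:} move to $(\ell,i+1)$ with probability $q$, and to $(\ell+1,i-b)$ otherwise.
\item \emph{Switch:} move to $(\ell+1,i)$.
\end{itemize}
A trajectory advances at most $2k+(m-1)b\le3k$ times and changes line at most $m\le k$ times. Hence it ends within $7k$ steps.

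\begin{lem}\label{le:ladder}
The ladder has the following properties.
\begin{enumerate}[i)]
\item Let $n$ be the number of gates passed. Under every policy, $\mathds{E}\big[\mathds{1}(\tau_U<\tau_E)\,p^{n/k}\big]\le p^2$.
\item If at most $m\Gamma/2$ gates are closed, some policy that uses no closed gate reaches $U$ with probability at least $1.01\,p'$.
\item $\Gamma\ge\alpha/2600$.
\end{enumerate}
\end{lem}

Give the gates weight one and the cells infinite weight. By i), the vector $z$ that equals $1/k$ on the gates has $F(z)\le p^2$, and its weight is at most $3m$. By ii), every $p'$-proxy set has weight more than $m\Gamma/2$. By iii), the ratio is $\Omega(\alpha)$.

The form of $\alpha$ can be read from this example. Avoiding one closed gate succeeds with probability $e^{-\Theta(L/T)}$. For $L\le T$, a lost gamble wastes only about $T/L$ steps, so about $L$ attempts fit into the horizon. A typical attempt must then succeed with probability at most about $p'/L$. This takes about $(T/L)\ln(L/p')$ closed gates per line.

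\section{Conclusion and Future Works}\label{sec:con}

We studied the selection of a proxy set that may be bypassed with a prescribed probability. We gave two polynomial-time algorithms and showed that the second has the optimal factor $\Theta(\alpha)$ for $0<2p\le p'\le1/2$. The guarantees and the gap of the relaxation are unconditional. The lower bound for all algorithms assumes the UGC. We made no attempt to optimize the constants.

The optimal factor remains open when $p'$ approaches $p$ or $1$. So does the case of transient MDPs with cycles. That case contains directed feedback vertex set: let the policy walk in an $n$-vertex digraph, and let each step lead to $U$ with probability $p/n$. A recent preprint \cite{OAI26} shows that this special case is NP-hard to approximate within every constant. Finally, we assumed a known model. It would be useful to shrink a proxy set online, while the transition probabilities are being learned.

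\section*{Appendix}

We first analyze the rounding \eqref{band}.

\begin{lem}\label{le:safe}
If $F(z)\le3p$ and $p'\ge6\sqrt p$, then $C_s$ is a $p'$-proxy set for every $s\in[L/4,L/2]$.
\end{lem}

\begin{pf}
A state of infinite weight has $z(x)=0$ and $\rho(x)<1$, so it is not in $C_s$. In particular $x_0\notin C_s$.

Let $g:=\min\{1,\phi_s\}$ on $H$, $g:=1$ on $U$ and $g:=0$ on $E$. Every possible successor $y$ of a state $x\in H$ satisfies
\[
g(y)\le V_z(y)\,e^{s-\theta(d(x)+1)}.
\]
For $y\in H$ this holds because $d(y)\ge d(x)+1$. For $y\in U$ it holds because $s\ge L/4=\theta T$. For $y\in E$ both sides vanish. By \eqref{soft}, for every action $a$,
\[
\sum_yP(x,a,y)g(y)\le\min\{1,\rho(x)\phi_s(x)\}.
\]
Let $x\notin C_s$. Then either $g(x)=1$, or $g(x)=\phi_s(x)$ and $\rho(x)\phi_s(x)\le g(x)+p'/(2T)$. In both cases the right side above is at most $g(x)+p'/(2T)$.

Stop the process when it hits $C_s\cup E\cup U$, which takes at most $T$ steps. Since $g\ge0$ and $g=1$ on $U$,
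\[
S(C_s)\le g(x_0)+\frac{p'}2\le3p\,e^{L/2}+\frac{p'}2=3\sqrt p+\frac{p'}2\le p'.\qed
\]
\end{pf}

\begin{lem}\label{le:weight}
If $s$ is uniform on $[L/4,L/2]$, then $\mathds{P}[x\in C_s]\le16\,\alpha\,z(x)$ for every $x\in H$.
\end{lem}

\begin{pf}
Write $z=z(x)$ and $\rho=\rho(x)$. The probability is zero unless $V_z(x)>0$ and $\rho>1$. In that case $\psi:=4Tz>1$.

The quantity $\ln\phi_s(x)$ equals $s$ plus a constant. So the values of $s$ with $x\in C_s$ form an interval, whose length is at most the positive part of $\ln(2T(\rho-1)/p')$. Since $\rho-1\le e^{Lz}-1\le Lz\,e^{Lz}$, this length is at most
\[
Lz+\ln\psi+\lambda\le Lz+\psi\lambda.
\]
Here we used $\ln\psi\le\psi-1$ and $\lambda\ge1$. Dividing by $L/4$ gives $(4+16T\lambda/L)z\le16\alpha z$. \qed
\end{pf}

\textbf{\textit{Proof of Theorem~\ref{th:mb}:}} We may assume $S(\emptyset)>p'$, so that $\OPT(p)\ge\min_xw(x)$.

Suppose $p'<6\sqrt p$. Then $\lambda\ge\ln(1/p')>L/2-\ln6$. Together with $\lambda\ge1$, this gives $L\le6\lambda$. Theorem~\ref{th:pd} yields the factor $2T\le12\alpha$.

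Otherwise, the doubling stops after polynomially many steps, at a budget $B\le2\,\OPT(p)$. Every $C_s$ is a $p'$-proxy set by Lemma~\ref{le:safe}. The lightest has weight at most $16\alpha B$ by Lemma~\ref{le:weight}. \qed

\textbf{\textit{Proof of Lemma~\ref{le:ladder}:}}

i) Let $G$ be the total change of position caused by gambles so far. Since $e^{-\delta b}\le1/2$ and $q\le e^{-2\delta}$,
\[
qe^\delta+(1-q)e^{-\delta b}\le e^{-\delta}+\frac{1-e^{-2\delta}}2=1-\frac{(1-e^{-\delta})^2}2.
\]
So $e^{\delta G}$ is a supermartingale that starts at one. On reaching $U$ we have $n+G=2k$, and hence $p^{n/k}=p^2e^{\delta G}$. Taking expectations proves the claim.

ii) Call a line \emph{good} if it has at most $\Gamma$ closed gates. More than $m/2$ lines are good. On a good line, the policy passes the open gates and gambles at the closed ones. On any other line it switches at once.

This policy enters the lines one after another until it reaches $U$ or $E$. Wherever it enters a good line, it reaches $U$ along that line with probability at least $q^\Gamma\ge(p'/m)^{1/4}$. There are at least $\max\{1,m/2\}$ good lines. Since $p'\le1/2$,
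\[
\max\{1,m/2\}\,(p'/m)^{1/4}\ge(p'/2)^{1/4}\ge\sqrt2\,p'.
\]
By concavity on $[0,1/2]$, the probability of reaching $U$ is therefore at least
\[
1-e^{-\sqrt2p'}\ge2p'\big(1-e^{-1/\sqrt2}\big)\ge1.01\,p'.
\]

iii) We have $b\le2\max\{k/L,1\}$, so $m\ge k/(2b)\ge\min\{L,k\}/4$. We also have $k\ge T/16$.

If $L\le T^2$, then $m\ge\sqrt L/64$. Hence $\ln L\le2\ln m+12\ln2$, and so $\lambda\le13\ln(m/p')$. If $L>T^2$, then $T\ln L/L\le\ln L/\sqrt L\le1$. In both cases,
\[
\alpha\le2+\frac{13\,T\ln(m/p')}L\le2+13\cdot16\cdot12\,\Gamma.
\]
The claim follows because $\alpha\ge100$. \qed

We turn to the lower bound. The plan is to replace each gate of the ladder by many gates. If a given unique game is almost satisfiable, closing a fraction $\mathcal{O}(1/k)$ of them will limit every trajectory to $k$ passes. If it is far from satisfiable, closing a small fraction of the gates of a cell will have almost no effect.

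A \emph{unique game} is a bipartite graph with left vertices $v\in\mathcal{V}$ and right vertices $u\in\mathcal{V}'$, and a permutation $\sigma_{vu}$ of $[R]=\{1,\dots,R\}$ on each edge. A labelling satisfies an edge if $\lab(u)=\sigma_{vu}(\lab(v))$. The \emph{value} of the game is the largest fraction of edges satisfied by one labelling. The UGC \cite{Khot02} states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. One may assume that all left vertices have the same degree \cite{KR08}.

Equip $\mathds{Z}_k^R$ with the uniform measure. For $f:\mathds{Z}_k^R\to[0,1]$, the low-degree influence $\Inf_r^{\le D}(f)$ is the sum of $|\hat f(\xi)|^2$ over the frequencies $\xi$ that have $\xi_r\ne0$ and at most $D$ nonzero entries. It is convex in $f$ and at most one. Its sum over $r$ is at most $D$.

Let $Kf(y)$ be the average of $f$ over $y+\{-1,0,1\}^R$. The operator $K$ is a tensor power of a symmetric Markov operator on $\mathds{Z}_k$ whose nontrivial eigenvalues have modulus less than one. We use the following special case of Theorem~3.1 of Dinur, Mossel and Regev.

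\begin{lem}[\cite{DMR09}]\label{le:dmr}
For all $k\ge3$ and $\varepsilon>0$ there are $\beta,\nu\in(0,1)$ and an integer $D$ with the following property, for every $R$. If $f,g:\mathds{Z}_k^R\to[0,1]$ have means at least $\varepsilon$, and $\Inf_r^{\le D}(f)<\nu$ for all $r$, then $\mathds{E}[g\,Kf]\ge\beta$.
\end{lem}

The next lemma is a version of the cyclic-counter test of Svensson \cite{Sve13}; see also \cite{GL16}. The decoding of influences is the standard one from \cite{KKMO07}.

\begin{lem}\label{le:token}
Fix $k\ge6$ and $0<\varepsilon\le1/16$. There is a $\zeta>0$ such that, for each fixed $R$, the following can be built from a unique game in polynomial time:
\begin{itemize}
\item a set $\Omega$ of \emph{tokens}, with a probability measure $\mu_v$ on $\Omega$ for each $v\in\mathcal{V}$;
\item a set $Y$ of \emph{tests}, partitioned into parts $Y_v$ of equal size;
\item sets $\In(\eta),\Out(\eta)\subseteq\Omega$ for each $\eta\in Y$.
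\end{itemize}
They have the following properties.
\begin{enumerate}[a)]
\item Suppose the value is at least $1-\zeta$. Then there are $Y^*\subseteq Y$ with $|Y^*|\le6|Y|/k$, and $\chi:\Omega\to\{0,\dots,k-1\}$, such that $\chi(\omega')>\chi(\omega)$ whenever $\eta\notin Y^*$, $\omega\in\In(\eta)$ and $\omega'\in\Out(\eta)$.
\item Suppose the value is at most $\zeta$, and let $A\subseteq\Omega$. Then all $v$, except for a fraction at most $\varepsilon^2$, satisfy the following. If $\mu_v(A)\ge\varepsilon$, then $\In(\eta)\cap A=\emptyset$ for fewer than a quarter of the tests $\eta\in Y_v$, and the same holds for $\Out$.
\end{enumerate}
\end{lem}

\begin{pf}
Take $\beta,\nu,D$ from Lemma~\ref{le:dmr}. Choose an integer $N$ with $(1-\beta)^N\le\varepsilon$, and put
\[
\zeta:=\min\Big\{\frac1{kN},\frac{\varepsilon^2\nu^2}{4D}\Big\}.
\]
Let $\Omega:=\mathcal{V}'\times\mathds{Z}_k^R$. For an edge $(v,u)$ and $y\in\mathds{Z}_k^R$, define $y^{vu}\in\mathds{Z}_k^R$ by $(y^{vu})_{\sigma_{vu}(r)}=y_r$. Under $\mu_v$, the vertex $u$ is a uniform neighbour of $v$ and the string is uniform and independent.

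A test in $Y_v$ is a tuple $\eta=(v,y,u_1,\dots,u_N)$, where $y\in\mathds{Z}_k^R$ and $u_1,\dots,u_N$ are neighbours of $v$. Put
\begin{align*}
\In(\eta)&:=\{(u_j,(y+e)^{vu_j}):j\le N,\ e\in\{-1,0,1\}^R\},\\
\Out(\eta)&:=\{(u_j,(y+e)^{vu_j}):j\le N,\ e\in\{2,3,4\}^R\}.
\end{align*}

a) Take an optimal labelling, and let $\chi(u,y):=y_{\lab(u)}\in\{0,\dots,k-1\}$. Put a test in $Y^*$ if one of its $N$ edges is unsatisfied, or if $y_{\lab(v)}\notin\{1,\dots,k-5\}$. These tests form a fraction at most $N\zeta+5/k\le6/k$. For any other test, no reduction modulo $k$ occurs in the labelled coordinate. Hence $\chi\le y_{\lab(v)}+1$ on $\In(\eta)$, and $\chi\ge y_{\lab(v)}+2$ on $\Out(\eta)$.

b) Let $f_u(y):=\mathds{1}((u,y)\in A)$. Let $f_v(y)$ be the average of $f_u(y^{vu})$ over the neighbours $u$ of $v$. The mean of $f_v$ is $\mu_v(A)$.

Call $v$ \emph{exceptional} if $\Inf_r^{\le D}(f_v)\ge\nu$ for some $r$, and give $v$ such a label $r$. By convexity, at least a fraction $\nu/2$ of its neighbours $u$ satisfy $\Inf^{\le D}_{\sigma_{vu}(r)}(f_u)\ge\nu/2$. Each $f_u$ has at most $2D/\nu$ coordinates with such an influence. Label $u$ by a uniformly random one of them, if there is any. In expectation, this satisfies a fraction at least $\nu^2/(4D)$ of the edges at each exceptional vertex. So the exceptional vertices form a fraction at most $4D\zeta/\nu^2\le\varepsilon^2$.

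Now let $v$ be non-exceptional, with $\mu_v(A)\ge\varepsilon$. Let $g$ be the indicator of $\{y:Kf_v(y)<\beta\}$. Then $\mathds{E}[g\,Kf_v]<\beta$, so $g$ has mean less than $\varepsilon$ by Lemma~\ref{le:dmr}.

If $g(y)=0$, then at least a fraction $\beta$ of the neighbours $u$ have $(u,(y+e)^{vu})\in A$ for some $e\in\{-1,0,1\}^R$. Hence $\In(\eta)$ misses $A$ for a fraction at most $\varepsilon+(1-\beta)^N\le2\varepsilon<1/4$ of $Y_v$. Shifting $y$ by $(3,\dots,3)$ gives the same bound for $\Out$. \qed
\end{pf}

\textbf{\textit{Proof of Theorem~\ref{th:hard}:}} Since $c\alpha\ge1$, we have $\alpha\ge100$, and the ladder of Section~\ref{sec:ex} is defined. Choose $\varepsilon<p'/(600km)$ with $1/\varepsilon$ an integer. Take $\zeta$ from Lemma~\ref{le:token} and $R$ from the UGC, and apply the lemma to a given unique game. Put
\[
B:=18\,m|Y|,\qquad Q:=\lfloor m\Gamma|Y|/8\rfloor+1.
\]

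\emph{Construction.} Besides $x_0$, the MDP has two kinds of living states for each cell $(\ell,i)$ of the ladder:
\begin{itemize}
\item \emph{cell states} $(\ell,i,\omega,j)$, with a token $\omega\in\Omega$ and a copy index $j\in[Q]$;
\item \emph{gate states} $(\ell,i,\eta)$, with a test $\eta\in Y$.
\end{itemize}
As before, position $2k$ stands for a single unsafe state, and line $m+1$ for a single goal state. The unsafe state leads to the goal state. The actions are as follows.
\begin{itemize}
\item From $x_0$, the policy moves to any state $(1,0,\omega,j)$.
\item At $(\ell,i,\omega,j)$, it may gamble or switch as in the ladder, keeping $\omega$ and $j$. It may also move to any gate state $(\ell,i,\eta)$ with $\omega\in\In(\eta)$.
\item From $(\ell,i,\eta)$, it moves to any state $(\ell,i+1,\omega',j')$ with $\omega'\in\Out(\eta)$.
\end{itemize}
We pad the action sets to a common size with actions that lead to $E$, at least one per state. Every trajectory reaches $E$ within $7k+2\le T$ steps, and the construction takes polynomial time.

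\emph{Value at least $1-\zeta$.} Let $C$ consist of all gate states with $\eta\in Y^*$. Then $|C|\le3km\cdot6|Y|/k=B$.

Along a trajectory that avoids $C$, each pass increases $\chi$ of the token, and the other moves leave the token unchanged. Such a trajectory therefore passes $n\le k$ gates, so $p^{n/k}\ge p$. The coordinates $(\ell,i)$ evolve as in the ladder, and the supermartingale argument of Lemma~\ref{le:ladder}\,i) applies to them. This gives $p\,S(C)\le p^2$. Hence $\OPT(p)\le B$.

\emph{Value at most $\zeta$.} Let $C\subseteq H\setminus\{x_0\}$ have $|C|\le m\Gamma|Y|/8$. We show that $S(C)>p'$.

Since $|C|<Q$, some copy index $j$ occurs in no state of $C$. Put
\[
W_{\ell,i}(\omega):=V_C(\ell,i,\omega,j),
\]
with $W_{\ell,2k}\equiv1$ and $W_{m+1,i}\equiv0$. For each cell and each $\vartheta\in\{\varepsilon,2\varepsilon,\dots,1\}$, consider the two sets
\begin{equation}\label{levels}
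\{\omega:W_{\ell,i}(\omega)<\vartheta\},\qquad\{\omega:W_{\ell,i+1}(\omega)\ge\vartheta\}.
\end{equation}
There are at most $6km/\varepsilon$ such sets. So property b) of Lemma~\ref{le:token} holds for all of them at once, except for a fraction at most $6km\varepsilon<1/2$ of the vertices $v$.

Say that a cell $(\ell,i)$ is \emph{closed for $v$} if $C$ contains at least half of the gate states $(\ell,i,\eta)$ with $\eta\in Y_v$. Otherwise it is \emph{open}. On average over $v$, at most $2|C|/|Y|\le m\Gamma/4$ cells are closed. So at least half of the vertices have at most $m\Gamma/2$ closed cells. Fix such a vertex $v$ for which property b) holds for all the sets \eqref{levels}.

Let $(\ell,i)$ be open. We claim that the two sets in \eqref{levels} cannot both have $\mu_v$-measure at least $\varepsilon$. Suppose they do. Then, for more than half of the tests $\eta\in Y_v$, the first set meets $\In(\eta)$ in some $\omega$ and the second meets $\Out(\eta)$ in some $\omega'$. One of the corresponding gate states lies outside $C$. By \eqref{bellman}, $W_{\ell,i}(\omega)\ge W_{\ell,i+1}(\omega')\ge\vartheta$, which is a contradiction.

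Whichever of the two sets is small, we obtain
\[
\mu_v(W_{\ell,i}\ge\vartheta)\ge\mu_v(W_{\ell,i+1}\ge\vartheta)-\varepsilon.
\]
Let $\bar W_{\ell,i}$ be the mean of $W_{\ell,i}$ under $\mu_v$. For any function $W$ with values in $[0,1]$ and mean $\bar W$, the sum $\varepsilon\sum_\vartheta\mu_v(W\ge\vartheta)$ lies in $[\bar W-\varepsilon,\bar W]$. Hence, at every open cell,
\[
\bar W_{\ell,i}\ge\bar W_{\ell,i+1}-2\varepsilon.
\]
Gambles and switches keep the token and the copy index. Averaging \eqref{bellman} therefore gives, at every cell,
\begin{align*}
\bar W_{\ell,i}&\ge q\bar W_{\ell,i+1}+(1-q)\bar W_{\ell+1,i-b},\\
\bar W_{\ell,i}&\ge\bar W_{\ell+1,i}.
\end{align*}

Now close, in the ladder, the gates of the cells that are closed for $v$. Apply the last three inequalities along the policy of Lemma~\ref{le:ladder}\,ii), which passes at most $3k$ gates. Since the policy at $x_0$ may choose the token, we get
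\[
S(C)\ge\bar W_{1,0}\ge1.01\,p'-6k\varepsilon>p'.
\]
Thus, by Lemma~\ref{le:ladder}\,iii),
\[
\OPT(p')>\frac{m\Gamma|Y|}8=\frac{\Gamma}{144}\,B\ge c\,\alpha B.\qed
\]

\end{document}
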